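# The approximability of inverse multi-objective linear programming under symmetric norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse multi-objective linear programming asks for the smallest change of $k$ linear objectives that makes a given feasible point weakly efficient. Naghavi, Foroughi and Zarepisheh solved it when the changes of the individual objectives are added up, and left other norms open. We measure each change in $\ell_1$, $\ell_2$ or $\ell_\infty$ and combine the changes by any efficiently computable symmetric norm. Let $\delta$ be the multiplicative distance of this norm from the top-$t$ norms. The $k+1$ convex problems of the existing method yield a $\delta$-approximation, and we prove that a gap of $k^{-\varepsilon}\sqrt\delta$ is NP-hard for every $\varepsilon>0$. Thus, if $\delta=k^{\eta+o(1)}$ and P $\ne$ NP, a ratio $k^{o(1)}$ is attainable in polynomial time exactly when $\eta=0$. For every $\ell_q$-norm with $1<q<\infty$ we obtain matching bounds: the optimal exponent of $k$ is $(q-1)/q^2$.

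**Keywords** Multi-objective linear programming · Inverse optimization · Symmetric norms · Hardness of approximation

## 1 Introduction

Inverse optimization adjusts a model until an observed decision becomes optimal. It goes back to Burton and Toint [8], and for linear programming it is a convex problem whatever norm measures the adjustment [1]. Multi-objective versions have been studied for combinatorial problems [21], for unknown weights [10], and for noisy observations [11].

Naghavi et al. [19] introduced inverse multi-objective linear programming (IMOLP), in which a criteria matrix with $k$ rows is modified so that a given point becomes weakly efficient. This problem is not convex. They showed, however, that when the norms of the row changes are summed, it suffices to change one row, and $k$ convex problems find that row. They named the Frobenius norm and the maximum absolute row sum as other possible choices. The question is then which norms allow the non-convexity to be overcome, and how much is lost for the others.

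We answer this on the polynomial scale when the row changes are combined by a symmetric norm $\psi$, that is, one that treats all objectives alike. The top-$t$ norm adds the $t$ largest changes, and $\delta\ge1$ denotes the multiplicative distance from $\psi$ to the nearest multiple of a top-$t$ norm. We assume that $\psi$ can be evaluated efficiently and, for claims about running time, that rows are measured in $\ell_1$, $\ell_2$ or $\ell_\infty$.

* Changing one objective, or shifting all objectives by one common vector, is always optimal within the factor $\delta$ (Theorem 2). In particular, every top-$t$ norm is solved exactly.
* For every symmetric norm, a gap of $k^{-\varepsilon}\sqrt\delta$ is NP-hard (Theorem 5). So a polynomial distance from the top-$t$ norms forces a polynomial loss, unless P = NP.
* For a class containing all $\ell_q$-norms, the hard gap is $k^{-\varepsilon}\delta$. For $\ell_q$ with $1<q<\infty$, the optimal exponent of $k$ is therefore $(q-1)/q^2$ (Corollary 2).

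The first statement is elementary. The lower bounds are the contribution of this paper. They show that, on the whole $\ell_q$ scale, the $k+1$ convex problems already solved in [19] give the best exponent that any polynomial-time method can give, unless P = NP.

IMOLP is closely related to maximizing a norm over a convex set. For polytopes this is NP-hard [5]. Inapproximability was proved for quadratic programming by Bellare and Rogaway [3], for $\ell_r$-norm maximization by Brieden [6], and recently for the $\ell_1\to\ell_2$ distortion of a subspace by Bhattiprolu [4]. Brieden et al. [7] found tight bounds for bodies given by an oracle, but oracle lower bounds do not apply to explicit input. Barbarino et al. [2] proved exact NP-hardness for the related cone-constrained singular values. Top-$t$ norms are also central in minimum-norm combinatorial optimization [9]. To our knowledge, no earlier work determines the exponent on the whole $\ell_q$ scale for explicit input, or classifies the symmetric norms for this problem.

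Our reduction is deterministic and does not use the PCP theorem. It applies a relaxation of Sherali–Adams type [23] to hash trees [18]. Following a disagreement through successive random challenges comes from the sum-check protocol [17], and reasoning from locally consistent distributions appears in work on no-signaling proofs [15]. Tracking a few paths of a hash tree resembles [14]. The expanders of Guruswami et al. [12] are used as a black box. The main new step is to let all levels of the tree share one stream of seeds while preserving Rényi entropy of any order $r>1$.

Section 2 fixes the notation, and Sect. 3 recalls the known case. Section 4 treats symmetric norms and gives the algorithm. Section 5 constructs the hard instances, Sect. 6 derives the lower bounds, and Sect. 7 concludes.

## 2 Preliminaries

Consider the problem

$$\min\{Cx \mid Ax\ge b\}, \tag{MOLP($C$)}$$

where $C$ has rows $c_1,\dots,c_k\in\mathbb R^n$ and $k\ge2$. A feasible point $\hat x$ is *weakly efficient* if no feasible $x$ satisfies $Cx<C\hat x$. Let $\hat K$ be the cone generated by the rows of $A$ that are active at $\hat x$, and let $W=\{w\in\mathbb R^k_+\mid \sum_i w_i=1\}$.

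**Lemma 1** [19, Lemma 2] *The point $\hat x$ is weakly efficient for MOLP($\hat C$) if and only if $w\hat C\in\hat K$ for some $w\in W$.*

Fix $p\in[1,\infty]$ and put

$$h(w)=\min_{y\in\hat K}\|wC-y\|_p,\qquad w\in\mathbb R^k_+ .$$

This function is continuous and positively homogeneous.

A norm $\psi$ on $\mathbb R^k$ is *symmetric* if it is invariant under permutations and sign changes. We always normalize it by $\psi(1,0,\dots,0)=1$. Its dual norm $\psi^*$ is symmetric and normalized too, and both are monotone on $\mathbb R^k_+$. For real $t\in[1,k]$, let $\mathbf 1_t\in\mathbb R^k$ consist of $\lfloor t\rfloor$ ones, followed by $t-\lfloor t\rfloor$ and zeros. Averaging over permutations gives $\psi(\mathbf 1_j)\psi^*(\mathbf 1_j)=j$ for integers $j$.

The *top-$t$ norm* and its dual are

$$\mathrm{top}_t(z)=\max\Big\{\sum_i w_i|z_i| \;\Big|\; 0\le w_i\le 1,\ \sum_i w_i\le t\Big\},\qquad \mathrm{top}_t^*(w)=\max\{\|w\|_\infty,\ \|w\|_1/t\}.$$

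**Definition 1** For a symmetric norm $\psi$, write $t=\psi(\mathbf 1_k)=k^\tau$ and define

$$\delta(\psi)=\psi^*(\mathbf 1_t),\qquad \beta(\psi)=\max_{j=1,\dots,k}\frac{j^\tau}{\psi(\mathbf 1_j)} .$$

Both numbers are at least 1. The first is the distance mentioned in the introduction.

**Lemma 2** *With $t=\psi(\mathbf 1_k)$, we have $\mathrm{top}_t^*\le\psi^*\le\delta(\psi)\,\mathrm{top}_t^*$. Moreover, $\delta(\psi)$ is the least $\delta'$ such that $\psi\le c\,\mathrm{top}_{t'}\le\delta'\psi$ for some $c>0$ and $t'\in[1,k]$.*

*Proof* Testing $w\ge0$ against the unit vectors and against $\mathbf 1_k/t$ gives the first inequality. Up to signs and order, every extreme point of the unit ball of $\mathrm{top}_t^*$ equals $\mathbf 1_t$, which gives the second. By duality, $\psi\le\mathrm{top}_t\le\delta(\psi)\psi$.

Now let $\psi\le c\,\mathrm{top}_{t'}\le\delta'\psi$. Evaluating at $\mathbf 1_1$ and $\mathbf 1_k$ gives $c\ge1$ and $ct'\ge t$. Hence $\psi^*(\mathbf 1_t)\le(\delta'/c)\max\{1,t/t'\}\le\delta'$. □

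## 3 Inverse optimization under the sum of the row norms

The method of [19] solves the following $k+1$ convex problems:

$$d^*=\min\{h(w)\mid w\in W\},\qquad \rho_j=\min\{h(w)\mid w\ge0,\ w_j=1\},\quad j=1,\dots,k. \tag{1}$$

Here $d^*$ is the distance from the convex hull of the objectives to $\hat K$. The number $\rho_j$ is the distance from $c_j$ to the cone generated by $\hat K$ and the vectors $-c_i$, $i\ne j$. For $p\in\{1,2,\infty\}$ these are linear or convex quadratic programs, solvable in polynomial time.

The main result of [19] is that the least value of $\sum_i\|c_i-\hat c_i\|_p$ making $\hat x$ weakly efficient equals $\min_j\rho_j$. There, $d^*$ serves as an efficiency test and a stopping criterion. We will use it to produce a second candidate solution.

## 4 Inverse optimization under a symmetric norm

### 4.1 Problem formulation and characteristics

We study the problem

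$$\rho^*=\min\Big\{\psi\big(\|c_1-\hat c_1\|_p,\dots,\|c_k-\hat c_k\|_p\big)\;\Big|\;\hat x\text{ is weakly efficient for MOLP}(\hat C)\Big\}. \tag{IMOLP$_\psi$}$$

The next formula is an instance of the rank-one perturbation principle for conic systems [16,20].

**Theorem 1** *IMOLP$_\psi$ has an optimal solution with $\hat C-C$ of rank at most one, and*

$$\rho^*=\min_{w\ge0,\ w\ne0}\ \frac{h(w)}{\psi^*(w)} .$$

*Proof* The minimum on the right exists by compactness of $W$. Let $\hat C$ be feasible with cost $\rho$, and take $w$ from Lemma 1. Then

$$h(w)\le\|wC-w\hat C\|_p\le\sum_i w_i\|c_i-\hat c_i\|_p\le\psi^*(w)\rho .$$

Conversely, given $w$, choose $v$ with $wC+v\in\hat K$ and $\|v\|_p=h(w)$. Choose $z\ge0$ with $\psi(z)=1$ and $\sum_i w_iz_i=\psi^*(w)$. The rows $\hat c_i=c_i+z_iv/\psi^*(w)$ satisfy $w\hat C\in\hat K$ and have cost $h(w)/\psi^*(w)$. □

### 4.2 Algorithm and a numerical example

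**Step 1.** Solve the first problem in (1), obtaining $w\in W$ and $v$ with $wC+v\in\hat K$ and $\|v\|_p=d^*$. Add $v$ to every row of $C$. This costs $\psi(\mathbf 1_k)d^*$.

**Step 2.** Solve the other problems in (1), and take $j$ with $\rho_j$ least. Add the corresponding vector $v$ to row $j$ of the original matrix. This costs $\rho_j$.

**Step 3.** Return the cheaper matrix.

**Theorem 2** *The algorithm returns a feasible solution of IMOLP$_\psi$ of cost at most $\delta(\psi)\rho^*$. It is exact for every top-$t$ norm.*

*Proof* Both candidates are feasible by Lemma 1. Put $t=\psi(\mathbf 1_k)$. By homogeneity, $d^*=\min_w h(w)/\|w\|_1$ and $\min_j\rho_j=\min_w h(w)/\|w\|_\infty$. The returned cost is therefore $\min_w h(w)/\mathrm{top}^*_t(w)$. Apply Lemma 2 and Theorem 1. □

The norm $\mathrm{top}_k$ gives the problem of [19]. The norm $\mathrm{top}_1$ with $p=1$ gives the maximum absolute row sum.

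**Example 1** Take the Frobenius norm, the feasible region $\{x\in\mathbb R^2\mid x_2\le0\}$, the point $\hat x=0$, and

$$c_1=(m,1),\qquad c_2=(-m,1),\qquad c_3=c_4=(0,m),\qquad m\ge2 .$$

Here $t=2$ and $\delta=\sqrt2$. Step 1 costs 2, and Step 2 costs $2m/\sqrt{m^2+1}$. On the other hand,

$$h(w)^2=m^2(w_1-w_2)^2+(w_1+w_2+mw_3+mw_4)^2\ge2\|w\|_2^2,$$

with equality at $w=(1,1,0,0)$. Thus $\rho^*=\sqrt2$, and the ratio tends to $\delta$ as $m\to\infty$. □

In this example the best solution changes a group of objectives of intermediate size. The next section hides such a group.

## 5 Hard instances

**Theorem 3** *Let $\theta\in(0,1)$ be rational, $r=1/(1-\theta)$, and $\varepsilon>0$. There are a constant $c$ and a deterministic algorithm with the following property. Given a 3-CNF formula with $N\ge2$ variables and an integer $k\ge N^c$, it returns, in time polynomial in $k$, rational data $(A,b,C,\hat x)$ with $k$ objectives and an integer $s\in[k^{\theta-\varepsilon},k]$. For every $p$:*

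(i) *if the formula is satisfiable, then $h(w)\le1$ for some 0–1 vector $w$ with exactly $s$ ones;*

(ii) *if it is unsatisfiable, then $\|w\|_r\le k^\varepsilon h(w)$ for all $w\ge0$.*

Each objective will be a pair consisting of a seed and a hash value. Its weight will be the probability of that value under a locally consistent distribution of truth assignments. A satisfying assignment selects one value for each of the $s$ seeds. For an unsatisfiable formula, we show that the values must be spread almost as widely, in the $\ell_r$ sense, as their range permits.

### 5.1 Two condensers

Let $F,U,Y$ be finite sets and $g:F\times U\to Y$. For $\pi:U\to\mathbb R_+$, define a vector $g\pi$ on $F\times Y$ by

$$(g\pi)(\alpha,y)=\sum_{u:\ g(\alpha,u)=y}\pi(u).$$

**Definition 2** The map $g$ is a *$\kappa$-condenser* if, for all $\pi\ge0$,

$$\|g\pi\|_r^r\le\kappa\big(\|\pi\|_1^r+|F|\,\|\pi\|_r^r\big).$$

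Our first condenser accepts long inputs and can be applied to several inputs with the same seed. It rests on the following result.

**Theorem 4** [12, Theorem 3.3] *Let $F$ be a field with $Q$ elements, and let $\lambda,\mu,D$ be positive integers. Identify $F^\lambda$ with the polynomials of degree less than $\lambda$, and fix an irreducible polynomial $P$ of degree $\lambda$. Define $g:F\times F^\lambda\to F^\mu$ by*

$$g(\alpha,u)=\big((u^{D^i}\bmod P)(\alpha)\big)_{i=0}^{\mu-1},$$

*and put $E=(\lambda-1)(D-1)\mu$. Then every $X\subseteq F^\lambda$ with $|X|\le D^\mu$ satisfies*

$$\big|\{(\alpha,g(\alpha,u))\mid\alpha\in F,\ u\in X\}\big|\ge(Q-E)|X| .$$

**Lemma 3** *In Theorem 4, suppose that $D^{\mu(r-1)}\ge Q$.*

(i) *If $u\ne u'$, then $g(\alpha,u)=g(\alpha,u')$ for at most $2E$ values of $\alpha$.*

(ii) *For $B\ge1$, the map $g^B(\alpha,u_1,\dots,u_B)=(g(\alpha,u_1),\dots,g(\alpha,u_B))$ is a $(2B(E+1))^r$-condenser.*

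*Proof* Part (i) is the case $|X|=2$.

For (ii), first take $\pi\ge0$ on $U=F^\lambda$, and put $H=D^\mu$. Order $U$ by non-increasing $\pi$, and cut it into consecutive groups $U_1,U_2,\dots$ of size $H$, the last possibly smaller. Call $(\alpha,u)$ *leading* if no earlier $u'$ in the same group has $g(\alpha,u')=g(\alpha,u)$.

By Theorem 4, an initial segment $X$ of a group occurs in at most $E|X|$ non-leading pairs. On each group, $\pi$ is a non-negative combination of indicators of initial segments. So the non-leading pairs contribute to $g\pi$ a vector of $\ell_1$-norm at most $E\|\pi\|_1$.

For $i\ge2$, the leading pairs of $U_i$ contribute a vector with at most $QH$ non-zero entries, each at most $\pi(U_{i-1})/H$. Its $\ell_r$-norm is at most $\pi(U_{i-1})$, because $Q\le H^{r-1}$. Let $\mathcal G$ be the set of leading pairs of $U_1$. We have shown:

(∗) The map $(\alpha,u)\mapsto(\alpha,g(\alpha,u))$ is injective on $\mathcal G$, and the pairs outside $\mathcal G$ contribute to $g\pi$ a vector of $\ell_r$-norm at most $(E+1)\|\pi\|_1$.

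We now prove, by induction on $B$, that every $\pi\ge0$ on $U^B$ satisfies

$$\|g^B\pi\|_r\le B(E+1)\|\pi\|_1+Q^{1/r}\|\pi\|_r. \tag{2}$$

For $B=0$, $\pi$ is a scalar and (2) is an equality. For $B\ge1$, apply (∗) to the marginal $\pi_1$ of $u_1$. Write $g^B\pi=e'+e''$, where $e'$ collects the terms with $(\alpha,u_1)\notin\mathcal G$. Summing $e'$ over the last $B-1$ outputs cannot decrease its $\ell_r$-norm, so $\|e'\|_r\le(E+1)\|\pi\|_1$. Injectivity on $\mathcal G$, the induction hypothesis and Minkowski's inequality give

$$\|e''\|_r\le\Big(\sum_{u_1}\|g^{B-1}\pi(u_1,\cdot)\|_r^r\Big)^{1/r}\le(B-1)(E+1)\|\pi_1\|_r+Q^{1/r}\|\pi\|_r .$$

Since $\|\pi_1\|_r\le\|\pi\|_1$, this proves (2). Taking $r$-th powers gives (ii). □

The second condenser accepts only short inputs, but its range is essentially as small as possible.

**Lemma 4** *Let $|F|=Q=2^\sigma\to\infty$ and $|U|\le Q^{O(1)}$. In time $\exp(Q^{o(1)})$ one can construct a $Q^{o(1)}$-condenser $g_*:F\times U\to Y$ with $|Y|=Q^{1/(r-1)+o(1)}$.*

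*Proof* Put $e=\lceil\sqrt\sigma\rceil$. Take sets with $|F_0|=2^e$ and $|Y_0|=\lceil|F_0|^{1/(r-1)}\rceil$, and let

$$\nu=\lceil\log_2(4|U||F_0||Y_0|)\rceil=O(\sigma).$$

We first construct a map $g_0:F_0\times U\to Y_0$. For non-empty $T\subseteq F_0\times Y_0$, let $n_T(u)$ count the $\alpha$ with $(\alpha,g_0(\alpha,u))\in T$. Put

$$m_T=\lceil2|T|/|Y_0|\rceil+\nu,\qquad x_T(u)=\max\{0,\ n_T(u)-m_T\}.$$

If the row $g_0(\cdot,u)$ is uniformly random, then $\mathbb E\,2^{n_T(u)}\le\exp(|T|/|Y_0|)$. Hence $\mathbb E\,2^{x_T(u)}\le1+1/|U|$. Choose the rows one at a time, each time minimizing

$$\sum_{T\ne\emptyset}2^{-\nu|T|}\prod_{u\text{ chosen so far}}2^{x_T(u)} .$$

This sum starts at a value at most $\exp(1/4)-1<1/3$, and each choice multiplies it by at most $1+1/|U|$. It therefore ends below 1, and

$$\sum_u x_T(u)\le\nu|T|\qquad\text{for all }T. \tag{3}$$

Since $|F_0||Y_0|=2^{O(\sqrt\sigma)}$, the time needed is $\exp(Q^{o(1)})$.

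Let $T$ index the $j$ largest entries of $g_0\pi$. As $j\le|F_0||Y_0|\le|Y_0|^r$, we have $j/|Y_0|\le j^\theta$, and so $m_T\le(\nu+3)j^\theta$. By Hölder's inequality, (3) and $x_T\le|F_0|$, the sum of these entries is

$$\sum_u\pi(u)n_T(u)\le m_T\|\pi\|_1+(\nu j)^\theta|F_0|^{1/r}\|\pi\|_r .$$

Thus the $j$-th largest entry is at most $(\nu+3)j^{-1/r}(\|\pi\|_1+|F_0|^{1/r}\|\pi\|_r)$. Summing $r$-th powers shows that $g_0$ is a $\kappa_0$-condenser with $\kappa_0=\nu(2\nu+6)^r$.

Now let $g_i((\alpha_1,\dots,\alpha_i),u)=(g_0(\alpha_1,u),\dots,g_0(\alpha_i,u))$ for $i\ge1$. Put $S_i=\|g_i\pi\|_r^r$ and $S_0=\|\pi\|_1^r$. Fix the first $i-1$ seeds and outputs, and apply the condenser inequality to the restriction of $\pi$ to the corresponding fibre. Summation gives

$$S_i\le\kappa_0\big(S_{i-1}+|F_0|^i\|\pi\|_r^r\big).$$

So $g_e$ is a $2\kappa_0^e$-condenser, and $\kappa_0^e=Q^{o(1)}$. Since $Q\le|F_0|^e\le Q^{1+o(1)}$, restricting $g_e$ to any $Q$ seeds gives $g_*$, with $Y=Y_0^e$. □

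### 5.2 The construction

Fix an integer $L\ge\max\{8,10/\varepsilon\}$ and the constants

$$\gamma=\lceil4rL\rceil,\qquad\mu=\lceil\gamma/(r-1)\rceil,\qquad B=\lceil8L\gamma/(r-1)\rceil .$$

Let the formula have variables $\chi_1,\dots,\chi_N$, with $N$ large. Let $D$ be the least power of two with $D\ge\sqrt{\log_2N}$, and let $F$ be the field with $Q=D^\gamma$ elements. Put

$$d_1=\lceil\log_DN\rceil,\quad\ell_1=16d_1,\quad d_2=\gamma\ell_1+1,\quad\ell_2=Ld_2,\quad\lambda=\mu\ell_2,\quad\kappa=Q^{1/L}/3 .$$

Since $d_1=\Theta(\log N/\log\log N)$, for large $N$ we have $D\le d_2$, $\lambda\mu\le D^2$ and $Q^\lambda=N^{O(1)}$.

Take $g$ from Theorem 4, and take $g_*$ from Lemma 4 with $U=F^{\mu L}$. Both tables can be computed in time $N^{O(1)}$. We have $E+1\le D^3$ and, for large $N$, $(2BD^3)^r\le D^{4r}/3\le\kappa$. Hence, for large $N$,

$$2E\le\kappa,\qquad\text{and}\qquad g^1,\dots,g^B,\ g_*\ \text{ are $\kappa$-condensers}. \tag{4}$$

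**Hash trees.** Consider a rooted tree in which all leaves have depth $d$ and every node has at most $D$ children. Each leaf carries a tuple of existing variables. Given a length $\ell$, we introduce new variables indexed by nodes and by words $a\in F^j$, $j\le\ell$. We write $a_{\le i}$ for a prefix of $a$, and $a\alpha$ for $a$ followed by $\alpha\in F$.

* The *record* $Z_v(a)$ of a leaf $v$ is its tuple, for every $a$. The record of an inner node is $Z_v(a)=(z_v(a_{\le i}))_{1\le i\le j}$.
* Each node $v$ other than the root has variables $y_v(a\alpha)=g(\alpha,Z_v(a))$.
* The *window* $I_v(a)$ of an inner node lists the variables $y_u(a_{\le i})$, where $u$ is a child of $v$ and $\max\{0,j-L\}<i\le j$.
* Each inner node has variables $z_v(a\alpha)=g(\alpha,I_v(a))$.

Inputs are padded with zeros. In the two trees below they fit into $F^\lambda$, because $\mu DL\le\lambda$.

The *first tree* is the complete $D$-ary tree of depth $d_1$, with length $\ell_1$. Its leaves carry $\chi_1,\dots,\chi_N$, one each, and any remaining leaves carry the empty tuple. Denote its root records by $X_a$, $a\in F^{\ell_1}$.

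The *second tree* has depth $d_2$ and length $\ell_2$. It consists of the complete $D$-ary tree whose $Q^{\ell_1}=D^{d_2-1}$ leaves carry the tuples $X_a$, together with a new root placed above the old one. The variables $z_v$ of the new root are defined by $g_*$ instead of $g$. Denote its root records by $R_a\in Y^{\ell_2}$, $a\in F^{\ell_2}$.

**Local distributions.** A *block* is a single variable, a record or a window. There are $N^{O(1)}$ blocks, and each has $N^{O(1)}$ possible values.

A *local system* assigns to every union $V$ of at most $5B+1$ blocks a probability distribution on the values of $V$, subject to two conditions:

1. It is supported on values that satisfy every clause and every defining equation whose variables all lie in $V$.
2. The distributions of any two such unions have the same marginal on their intersection.

Local systems are the non-negative solutions of a linear system of size $N^{O(1)}$ with coefficients $0,\pm1$. A satisfying assignment gives a local system of point masses. In any local system, $\Pr[V=\xi]$ is well defined whenever $V$ is contained in a union of $5B+1$ blocks. For such $V$, put

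$$\Phi_r(V)=\sum_\xi\Pr[V=\xi]^r,\qquad\Phi_2(V)=\sum_\xi\Pr[V=\xi]^2 .$$

### 5.3 Analysis

Call a set of variables *small* if it is contained in a union of $4B$ blocks. Take either tree, with depth $d$ and length $\ell$, and mark at least one and at most $B$ leaves. Let $Z_i(a)$, $I_i(a)$, $y_i(a)$ and $z_i(a)$ be the unions of the corresponding objects over the ancestors of the marked leaves at height $i$. Thus $Z_0$ consists of the marked tuples, and $Z_d(a)$ is the root record.

The next lemma will be applied to both trees. Its point is that each level costs only a factor $Q^3$, however long the seed is.

**Lemma 5** *Let $\Psi\ge0$ be a function on small sets that does not increase when variables are added. Suppose that*

$$\sum_{\alpha\in F}\Psi(V\cup O_\alpha)\le\kappa\big(\Psi(V)+Q\,\Psi(V\cup I)\big) \tag{5}$$

*whenever $(I,O_\alpha)$ is $(Z_i(a),y_i(a\alpha))$ or $(I_i(a),z_i(a\alpha))$, and $V\cup I\cup O_\alpha$ is small for each $\alpha$. If $\Psi(\emptyset)\le\omega$ and $\Psi(Z_0)\le\omega Q^{-\ell}$, then*

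$$\sum_{a\in F^\ell}\Psi(Z_d(a))\le\omega\,Q^{3d+2\ell/L}.$$

*Proof* Put $T_i(j)=\sum_{a\in F^j}\Psi(Z_i(a))$. Then $T_0(j)\le\omega$ and $T_i(0)\le\omega$. We prove

$$T_i(j)\le\omega\,Q^{3i+2j/L} \tag{6}$$

by induction on $i$ and, for fixed $i$, on $j$.

Let $i\ge1$, $0\le j<\ell$ and $j_0=\max\{0,j-L\}$. For $j_0\le e\le j$ and $a\in F^e$, put

$$V_a=Z_i(a_{\le j_0})\cup\bigcup_{j_0<e'\le e}y_{i-1}(a_{\le e'}),\qquad S(e)=\sum_{a\in F^e}\Psi(V_a).$$

We have $V_a\subseteq Z_i(a)\cup I_i(a)$, which is a union of at most $2B$ blocks. So all sets used below are small.

Apply (5) with $V=Z_i(a)$ and the pair $(I_i(a),z_i(a\alpha))$, and then use monotonicity. This gives

$$T_i(j+1)\le\kappa T_i(j)+\kappa Q\,S(j).$$

Next, $S(j_0)=T_i(j_0)$. Applying (5) with $V=V_a$ and the pair $(Z_{i-1}(a),y_{i-1}(a\alpha))$ gives

$$S(e+1)\le\kappa S(e)+\kappa Q\,T_{i-1}(e),\qquad j_0\le e<j .$$

Since $j-j_0\le L$ and $\kappa\ge1$, these inequalities yield

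$$T_i(j+1)\le\kappa T_i(j)+\kappa^{L+1}Q\,T_i(j_0)+L\kappa^{L+1}Q^2\max_{e\le j}T_{i-1}(e). \tag{7}$$

Note that $L\kappa^{L+1}\le Q^{1+1/L}/3$. By induction, the first and third terms of (7) are each at most $\frac13\omega Q^{3i+2(j+1)/L}$. The same bound holds for the second term, because $T_i(j_0)\le\omega Q^{3i+2j/L-2}$. Indeed, this is the induction hypothesis if $j\ge L$, and it follows from $T_i(0)\le\omega$ and $i\ge1$ if $j<L$. This proves (6). □

The first tree turns unsatisfiability into a large amount of entropy, carried by a bounded number of its root records.

**Lemma 6** *If the formula is unsatisfiable, then for every local system there is a union $V$ of at most $B$ tuples $X_a$ with $\Phi_r(V)\le Q^{-\ell_2}$.*

*Proof* Let $V_0$ be a union of fewer than $B$ such tuples. For $m=1,\dots,N$ and small $V$, define

$$\Psi_m(V)=\sum_\xi\Pr[V_0\cup V=\xi,\ \chi_m=0]\cdot\Pr[V_0\cup V=\xi,\ \chi_m=1].$$

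This function does not increase when variables are added. Also $\Psi_m(\emptyset)\le\Phi_2(V_0)$ and $\Psi_m(\{\chi_m\})=0$.

Mark the leaf $\chi_m$ of the first tree. To check (5), put

$$\pi^c_\xi(u)=\Pr[V_0\cup V=\xi,\ I=u,\ \chi_m=c],\qquad c\in\{0,1\}.$$

By Lemma 3(i),

$$\sum_\alpha\Psi_m(V\cup O_\alpha)=\sum_{\xi,u,u'}\pi^0_\xi(u)\pi^1_\xi(u')\,\big|\{\alpha\mid g(\alpha,u)=g(\alpha,u')\}\big|\le2E\,\Psi_m(V)+Q\,\Psi_m(V\cup I).$$

So (4) and Lemma 5 give

$$\sum_a\Psi_m(X_a)\le\Phi_2(V_0)\,Q^{3d_1+2\ell_1/L}. \tag{8}$$

Now fix $a$, and condition on a value $\xi$ of $V_0\cup X_a$ that has positive probability. Give each $\chi_m$ a most likely value. The resulting assignment violates some clause, although this clause holds with conditional probability one. One of its literals is therefore true with conditional probability at least $1/3$, and false with conditional probability at least $1/2$. Summing over $\xi$, we get

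$$\Phi_2(V_0\cup X_a)\le6\sum_m\Psi_m(X_a).$$

We have $6N\le Q^{d_1}$ and $4d_1+2\ell_1/L\le\ell_1/2$. Thus (8) gives $\sum_a\Phi_2(V_0\cup X_a)\le Q^{\ell_1/2}\Phi_2(V_0)$. There are $Q^{\ell_1}$ words $a$, so one of them satisfies

$$\Phi_2(V_0\cup X_a)\le Q^{-\ell_1/2}\Phi_2(V_0).$$

Starting from $V_0=\emptyset$ and repeating $B$ times, we obtain $V$ with $\Phi_2(V)\le Q^{-B\ell_1/2}$. Each value of $V$ then has probability at most $Q^{-B\ell_1/4}$. Hence $\Phi_r(V)\le Q^{-B(r-1)\ell_1/4}\le Q^{-2L\gamma\ell_1}\le Q^{-\ell_2}$. □

The records found in Lemma 6 depend on the local system. The second tree collects their entropy wherever they lie.

**Lemma 7** *Put $s=Q^{\ell_2}$. If the formula is unsatisfiable, then every local system satisfies $\sum_a\Phi_r(R_a)\le s^{5/L}$.*

*Proof* Mark the leaves of the second tree supplied by Lemma 6, and take $\Psi=\Phi_r$ and $\omega=1$. Since $r>1$, this function does not increase when variables are added.

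For each pair in (5), we have $O_\alpha=g'(\alpha,I)$, where $g'$ is one of $g^1,\dots,g^B,g_*$. Put $\pi_\xi(u)=\Pr[V=\xi,\ I=u]$. Then $\Pr[V=\xi,\ O_\alpha=y]=(g'\pi_\xi)(\alpha,y)$. By (4), the map $g'$ is a $\kappa$-condenser, and summing its inequality over $\xi$ gives (5). Lemma 5 now yields the bound $Q^{3d_2+2\ell_2/L}=s^{5/L}$. □

*Proof of Theorem 3* We may assume that $\varepsilon<1$ is rational. The number of pairs $(a,y)\in F^{\ell_2}\times Y^{\ell_2}$ is

$$k_0=s^{1+1/(r-1)+o(1)}=s^{1/\theta+o(1)},\qquad\text{where}\quad s=N^{16\gamma^2L+o(1)} .$$

Given $k$, add unused variables to the formula until $N=\lfloor k^{(1-\varepsilon/2)\theta/(16\gamma^2L)}\rfloor$. If $c$ is large enough, this is possible, $N$ is as large as required, $k_0\le k$, and $k^{\theta-\varepsilon}\le s\le k$.

Associate with a local system the vector $w\in\mathbb R^k$ with $w_{a,y}=\Pr[R_a=y]$ and the other $k-k_0$ coordinates zero. Its entries sum to $s$. Now drop the requirement that the distributions have total mass one. Their masses remain equal to one another by consistency. The resulting vectors form a cone

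$$\mathcal P=\{w\ge0\mid wG_1=\zeta G_2\text{ for some }\zeta\ge0\},$$

where $G_1$ and $G_2$ are $0,\pm1$ matrices of polynomial size. If the formula is satisfiable, then $\mathcal P$ contains a 0–1 vector with $s$ ones. If not, Lemma 7 gives

$$\|w\|_r\le k^{\varepsilon/2}\,\|w\|_1/s\qquad\text{for all }w\in\mathcal P. \tag{9}$$

We use Hoffman's error bound [13] in the quantitative form of [22, Theorem 10.5]. Let $\nu$ be the number of coordinates of $(w,\zeta)$, and put $\Gamma=\nu^2\,\nu!$. For all $w,\zeta\ge0$, the bound provides $w'\in\mathcal P$ with

$$\|w-w'\|_1\le\Gamma\,\|wG_1-\zeta G_2\|_\infty. \tag{10}$$

The number $\Gamma$ has polynomially many digits. Define

$$C=\big(\Gamma G_1\ \big|\ \tfrac1s\mathbf 1_k\big),\qquad A=(G_2\mid0),\qquad b=0,\qquad\hat x=0,$$

where the second part of each matrix is a single column. All constraints are active at $\hat x$, so

$$h(w)=\min_{\zeta\ge0}\Big\|\Big(\Gamma(wG_1-\zeta G_2),\ \|w\|_1/s\Big)\Big\|_p .$$

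This proves (i).

For (ii), the same formula and (10) give $\|w\|_1\le s\,h(w)$ and a vector $w'\in\mathcal P$ with $\|w-w'\|_1\le h(w)$. Then $\|w'\|_1\le2s\,h(w)$. By (9),

$$\|w\|_r\le\big(1+2k^{\varepsilon/2}\big)h(w)\le k^\varepsilon h(w). \qquad\square$$

Adding the inactive constraints $-1\le x_i\le1$ makes the feasible region bounded and does not change $h$.

## 6 Limits of approximation

We now choose the parameter $\theta$ to suit the norm.

**Theorem 5** *For every $\varepsilon>0$ there are a constant $c$ and a deterministic algorithm with the following property. Its input is a 3-CNF formula with $N\ge2$ variables, an integer $k\ge N^c$, and the values $\psi(\mathbf 1_1),\dots,\psi(\mathbf 1_k)$ of a symmetric norm on $\mathbb R^k$, each within a factor 2. In time polynomial in $k$, it returns an instance of IMOLP$_\psi$ and a number $\rho_0>0$. For every $p$:*

(i) *if the formula is satisfiable, then $\rho^*\le\rho_0$;*

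(ii) *if it is unsatisfiable, then*

$$\rho^*>k^{-\varepsilon}\max\Big\{\frac{\delta(\psi)}{\beta(\psi)},\ \beta(\psi)\Big\}\rho_0\ \ge\ k^{-\varepsilon}\sqrt{\delta(\psi)}\,\rho_0 .$$

*Proof* Write $\delta=\delta(\psi)$ and $\beta=\beta(\psi)$. Define $f$ on $[0,1]$ by $f(\log_kj)=\log_k\psi^*(\mathbf 1_j)$ for $j=1,\dots,k$, and by linear interpolation in between. Both $\psi^*(\mathbf 1_j)$ and $j/\psi^*(\mathbf 1_j)$ are non-decreasing, so all slopes of $f$ lie in $[0,1]$. Also $f(0)=0$ and $f(1)=1-\tau$. Put

$$M(\theta)=\max_{0\le x\le1}\big(f(x)-(1-\theta)x\big),\qquad\Delta(\theta)=f(\theta)-M(\theta).$$

The functions $f$ and $M$ are non-decreasing and 1-Lipschitz, so $\Delta$ is 1-Lipschitz.

We first bound $\max\Delta$ from below. By Definition 1, $k^{M(\tau)}=\beta$ and $\delta\le\psi^*(\mathbf 1_{\lceil t\rceil})\le2k^{f(\tau)}$. Hence

$$k^{\Delta(\tau)}\ge\delta/(2\beta). \tag{11}$$

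Let $x^*$ attain $M(\tau)$, so that $f(x^*)=M(\tau)+(1-\tau)x^*$. Since $f(x)\le x$, all $x,\theta\in[0,1]$ satisfy

$$f(x)-(1-\theta)x\le\theta f(x)\le\theta(1-\tau).$$

In particular $M(x^*)\le(1-\tau)x^*$, and so

$$k^{\Delta(x^*)}\ge k^{M(\tau)}=\beta. \tag{12}$$

Fix an integer $J\ge\max\{2,5/\varepsilon\}$. The input determines $f$ and $M$ up to $O(1/\log k)$. For large $k$ we can therefore find $\theta\in\{1/J,\dots,(J-1)/J\}$ with $\Delta(\theta)\ge\max\Delta-2/J$. Apply Theorem 3 with this $\theta$ and with $1/J$ in place of $\varepsilon$. Only finitely many values of $\theta$ occur, so one constant $c$ and one polynomial time bound serve for all of them.

If the formula is satisfiable, Theorem 1 gives

$$\rho^*\le1/\psi^*(\mathbf 1_s)\le k^{1/J-f(\theta)} .$$

Let $\rho_0$ be a rational upper estimate of the last quantity, accurate within a constant factor.

Suppose that the formula is unsatisfiable. The $j$-th largest entry of any $w\ge0$ is at most $j^{\theta-1}\|w\|_r$. Grouping the entries of ranks $2^i,\dots,2^{i+1}-1$ gives

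$$\psi^*(w)\le\|w\|_r\sum_{2^i\le k}2^{i(\theta-1)}\psi^*(\mathbf 1_{2^i})\le(1+\log_2k)\,k^{M(\theta)}\|w\|_r .$$

Theorems 1 and 3 now imply $\rho^*\ge k^{-1/J-M(\theta)}/(1+\log_2k)$. Consequently

$$\rho^*/\rho_0\ge k^{\max\Delta-4/J}/O(\log k).$$

Together with (11) and (12), this proves (ii) for all large $k$, which is ensured by taking $c$ large. □

Theorems 2 and 5 give the following classification.

**Corollary 1** *Let $p\in\{1,2,\infty\}$. Let $\psi_k$ be symmetric norms on $\mathbb R^k$ whose values $\psi_k(\mathbf 1_j)$ can be computed within a factor 2 in time polynomial in $k$. Suppose that $\delta(\psi_k)=k^{\eta+o(1)}$.*

(i) *IMOLP$_\psi$ can be approximated within $k^{\eta+o(1)}$ in polynomial time.*

(ii) *For $0<\varepsilon<\eta/2$, approximating $\rho^*$ within $k^{\eta/2-\varepsilon}$ is NP-hard.*

(iii) *If also $\beta(\psi_k)=k^{o(1)}$, then approximating $\rho^*$ within $k^{\eta-\varepsilon}$ is NP-hard for $0<\varepsilon<\eta$.*

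*In particular, if P $\ne$ NP, a polynomial-time $k^{o(1)}$-approximation exists if and only if $\psi_k$ is within a factor $k^{o(1)}$ of a top-$t$ norm, where $t$ may depend on $k$.*

We have $\beta=1$ whenever $\log\psi(\mathbf 1_j)$ is concave as a function of $\log j$. Part (iii) therefore covers the $\ell_q$-norms, as well as the $\ell_q$-norm of any prescribed number of largest entries.

**Corollary 2** *Fix $1<q<\infty$ and $p\in[1,\infty]$, and measure the modification by $\big(\sum_i\|c_i-\hat c_i\|_p^q\big)^{1/q}$. The algorithm of Sect. 4.2 has ratio at most $k^{(q-1)/q^2}$. For every $\varepsilon\in(0,(q-1)/q^2)$, approximating $\rho^*$ within $k^{(q-1)/q^2-\varepsilon}$ is NP-hard.*

*Proof* Here $t=k^{1/q}$, $\beta=1$ and $\frac12t^{1-1/q}\le\delta\le t^{1-1/q}$. Apply Theorems 2 and 5. For the hardness statement, an irrational $q$ may be replaced by a nearby rational, since this changes the norm by an arbitrarily small power of $k$. □

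The Frobenius norm is the case $p=q=2$, with exponent $1/4$. The same exponent holds for the spectral norm and every other Schatten norm. Indeed, each of them dominates the spectral norm, so every feasible $\hat C$ costs at least $\min_w h(w)/\|w\|_2$. They all agree on matrices of rank one, so Theorem 1 shows that they have the same optimal value.

## 7 Conclusion

The tractability found by Naghavi et al. extends to all top-$t$ norms. Under the assumptions of Corollary 1, and unless P = NP, no symmetric norm polynomially far from this family admits even a $k^{o(1)}$-approximation in polynomial time. For the $\ell_q$-norms, and more generally when $\beta=k^{o(1)}$, choosing between one changed objective and a common shift of all objectives attains the optimal exponent.

For the remaining symmetric norms, we have only located the best ratio between $\max\{\delta/\beta,\beta\}$ and $\delta$, up to factors $k^\varepsilon$. Its exact value remains open. The lower bounds require the number of objectives to grow, and they do not distinguish between subpolynomial ratios.
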